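# Operator norms and the last-iterate exponent of a norm-free relaxed algorithm for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Wang solve the split equality problem $Ax=By$ with level-set constraints by a relaxed alternating algorithm. Its stepsizes come from a sequence $\{\rho_n\}\in\ell^2\setminus\ell^1$ and involve no operator norm. We study how fast the residual of its last iterate tends to zero. Suppose that $\|[A,-B]\|^2\le L$, and that the distance from each iterate to the relaxed constraints is at least $\theta$ times its distance to the true constraints. We prove that the residual is $O((\rho_0+\dots+\rho_{N-1})^{-\beta})$ for every $\beta$ below an explicit number $\alpha(\theta,L)$. Polyhedral examples, one for each $N$, show that $\alpha(\theta,L)$ is the exact worst-case exponent whenever $\theta(2+L)\le1$. In this range the exponent strictly decreases with the operator norm. If arbitrary enclosing half-spaces are allowed, the exponent is exact for all $0<\theta<1$ and $L>0$. Slater's condition gives every run a power rate, but in infinite dimensions, for suitable choices of subgradients, its exponent can be arbitrarily small. Without further assumptions there is no rate, even on the real line.

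**MSC:** 47J25; 65K05; 90C25; 90C60

**Keywords:** Split equality problem; Relaxed alternating algorithm; Last iterate; Linear focusing; Lower bound

## 1 Introduction

The split feasibility problem of Censor and Elfving [7] asks for a point of one convex set whose image under a linear operator lies in another. Its standard solver is Byrne's CQ algorithm [4]. Moudafi [11] extended it to the split equality problem (SEP):

$$\text{find}\quad x\in C,\ y\in Q\quad\text{with}\quad Ax=By. \tag{1}$$

Here $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators between real Hilbert spaces. We assume that the solution set $S$ is nonempty and that

$$C=\{x\in H_1\mid c(x)\le0\},\qquad Q=\{y\in H_2\mid q(y)\le0\},$$

where $c$ and $q$ are convex and Lipschitz on bounded sets. Relaxed algorithms [10, 14] replace $C$ and $Q$ at step $n$ by

$$C_n=\{x\mid c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y\mid q(y_n)+\langle\eta_n,y-y_n\rangle\le0\}, \tag{2}$$

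with any $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(y_n)$. To avoid estimating $\|A\|$ and $\|B\|$, Yu and Wang [15, Algorithm 5.2] proposed the iteration

$$\begin{cases}x_{n+1}=x_n-\tau_n[(I-P_{C_n})x_n+A^*(Ax_n-By_n)],\\ y_{n+1}=y_n-\tau_n[(I-P_{Q_n})y_n-B^*(Ax_{n+1}-By_n)],\end{cases} \tag{3}$$

with the stepsize

$$\tau_n=\frac{\rho_n}{\max\{\|(I-P_{C_n})x_n+A^*(Ax_n-By_n)\|,\ \|(I-P_{Q_n})y_n-B^*(Ax_n-By_n)\|,\ \delta\}}, \tag{4}$$

where

$$\delta>0,\qquad \rho_n>0,\qquad \sum_{n=0}^\infty\rho_n=\infty,\qquad \sum_{n=0}^\infty\rho_n^2<\infty. \tag{5}$$

Their Theorem 5.4 states that the iterates converge weakly to a solution. It gives no rate.

Put $\sigma_N=\rho_0+\dots+\rho_{N-1}$. The usual Fejér argument bounds the *smallest* of the first $N$ residuals $\|Ax_n-By_n\|$ by $O(\sigma_N^{-1/2})$. Linear rates for the iterates of projection and CQ methods are known under regularity assumptions on the whole problem [1, 3, 5, 6]. For relaxed methods, such results also need the half-spaces to approximate the constraints well. The standard hypothesis is the *linear focusing* of Bauschke and Borwein [1, Definition 4.8], which here reads

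$$\operatorname{dist}\big((x_n,y_n),C_n\times Q_n\big)\ge\theta\operatorname{dist}\big((x_n,y_n),C\times Q\big) \tag{6}$$

for some $\theta\in(0,1]$. This leads to the following question. How fast does the residual of the *last* iterate tend to zero when the problem is not assumed to be regular?

The answer involves the number

$$\alpha(\theta,L)=\begin{cases}\dfrac{\theta}{\theta+\sqrt{\theta^2+L}},&0<L\le1-2\theta,\\[3mm] \dfrac{\theta(1+L)}{2(\theta+L)},&L\ge1-2\theta,\end{cases} \tag{7}$$

where $L>0$ is a bound for $\|[A,-B]\|^2$. Under (6), the residual is $O(\sigma_N^{-\beta})$ for every $\beta<\alpha(\theta,L)$ (Theorem 3.1). Our main result is the matching lower bound (Theorem 4.1): if $\theta(2+L)\le1$, then for every choice of parameters satisfying (5), the worst residual after $N$ steps obeying (6) is

$$\sigma_N^{-\alpha(\theta,L)+o(1)}.$$

So the operator norm, which the algorithm never uses, affects the *exponent* of convergence. For $\theta=1/4$, the exponent is $1/3$, $1/4$ and $1/6$ when $L=3/16$, $1/2$ and $2$, respectively.

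The examples in Theorem 4.1 depend on $N$. Section 5 gives two lower bounds on fixed problems. The first shows that no positive exponent is valid for all runs under Slater's condition in Hilbert space. The second shows that, with neither (6) nor Slater's condition, the residual can converge arbitrarily slowly on the real line.

The closest earlier work is that of Zamani and Glineur. They found exact last-iterate rates for subgradient methods [16], including the order $N^{-1/4}$ for Polyak's stepsize [17]. Our upper bound adapts their moving reference point. Our main example borrows their device of subgradients whose inner products depend on the earlier index [16, Example 3.5]. Building examples from Gram matrices and convex interpolation is standard in performance estimation [12].

The loss at the last iterate in [16, 17] comes from terms that are quadratic in the stepsize. Under (5), those terms cannot change the exponent. We therefore use normals that stay correlated over many iterations, and we must show that they come from a single convex function. Exponents that depend on the quality of an inexact choice also occur for weak greedy algorithms [9, 13]. To our knowledge, the exponent (7) and its dependence on the operator norm are new.

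## 2 Preliminaries

The parameters $\delta$ and $\{\rho_n\}$ are fixed and satisfy (5). We write $z=(x,y)$, $Gz=Ax-By$, $\Omega=C\times Q$ and $\Omega_n=C_n\times Q_n$. We also put

$$d_n=z_n-P_{\Omega_n}z_n,\qquad f_n=z_n-P_\Omega z_n,\qquad r_n=Gz_n,$$

$$g_n=d_n+G^*r_n,\qquad R_n=\big(\|d_n\|^2+\|r_n\|^2\big)^{1/2},\qquad t_n=\sum_{k<n}\tau_k.$$

The letter $K$ denotes positive constants that may change from line to line.

**Definition 2.1** A *run* is a sequence $\{z_n\}$ generated by (2)–(4). A *generalized run* is generated by (3) and (4), where $C_n\supseteq C$ and $Q_n\supseteq Q$ are arbitrary closed half-spaces or whole spaces. Either is *$\theta$-focusing up to $N$* if $\|d_n\|\ge\theta\|f_n\|$ for all $n\le N$.

Every run is a generalized run. Since $\Omega\subseteq\Omega_n$, the characterization of the metric projection gives

$$\langle d_n,z_n-z\rangle\ge\|d_n\|^2,\qquad z\in\Omega. \tag{8}$$

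**Lemma 2.2** *Let $\|G\|^2\le L$, $z^*\in S$ and $\|z_0-z^*\|\le D$. Every generalized run satisfies*

$$z_{n+1}=z_n-\tau_ng_n+h_n,\qquad \|h_n\|\le K\tau_n^2R_n,\qquad \|z_{n+1}-z_n\|\le K\tau_nR_n, \tag{9}$$

$$\|z_n-z^*\|\le K,\qquad \rho_n/K\le\tau_n\le\rho_n/\delta,\qquad \sum_n\tau_nR_n^2\le K, \tag{10}$$

*where $K$ depends only on $L$, $D$, $\delta$ and $\{\rho_n\}$.*

*Proof* We have $h_n=(0,\tau_nB^*A(x_{n+1}-x_n))$, $\|g_n\|\le\sqrt{1+L}\,R_n$ and $\tau_n\le\rho_n/\delta$. This gives (9). By (8), $\langle g_n,z_n-z^*\rangle\ge R_n^2$. Also $R_n\le\sqrt{1+L}\,\|z_n-z^*\|$. Hence

$$\|z_{n+1}-z^*\|^2\le(1+K\rho_n^2)\|z_n-z^*\|^2-2\tau_nR_n^2.$$

The first and last bounds in (10) follow from (5). In particular $\|g_n\|\le K$, so (4) gives $\tau_n\ge\rho_n/K$. □

Both the upper bound and the main example rest on Hardy's inequality [8, Theorem 327]:

$$\int_0^\infty\Big(\frac1u\int_0^u\varphi\Big)^2du\le4\int_0^\infty\varphi^2,\qquad\varphi\in L^2(0,\infty). \tag{11}$$

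**Lemma 2.3** *Let $u_0>\dots>u_J>0$ and $\tau_n=u_n-u_{n+1}$. For nonnegative numbers $a_n$ and $b_n$,*

$$\sum_{0\le k<n<J}\frac{\tau_n\tau_k}{u_k}a_nb_k\le2\Big(\sum_{n<J}\tau_na_n^2\Big)^{1/2}\Big(\sum_{n<J}\tau_nb_n^2\Big)^{1/2}.$$

*Proof* Let $a$ and $b$ be the functions equal to $a_n$ and $b_n$ on $(u_{n+1},u_n]$, and zero elsewhere. The left side is at most $\int_0^\infty b(u)\,u^{-1}\big(\int_0^ua\big)\,du$. Apply the Cauchy–Schwarz inequality and (11). □

**Lemma 2.4** *Let $\gamma>0$ and $u_0>\dots>u_N\ge U>0$. The matrices with entries*

$$\frac\gamma2\Big(2+\frac1{\gamma U}\Big)^2e^{-\gamma|u_n-u_k|}-\frac1{\max(u_n,u_k)}\qquad\text{and}\qquad\frac1{\max(u_n,u_k)}-\frac1{u_0}$$

*are positive semidefinite.*

*Proof* For real numbers $\lambda_0,\dots,\lambda_N$, put

$$F(u)=\sum_{u_n\le u}\lambda_n,\qquad\varphi(u)=\gamma\sum_{u_n\le u}\lambda_ne^{-\gamma(u-u_n)}.$$

Direct integration gives

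$$\int_0^\infty\frac{F^2}{u^2}\,du=\sum_{n,k}\frac{\lambda_n\lambda_k}{\max(u_n,u_k)},\qquad\int_0^\infty\varphi^2=\frac\gamma2\sum_{n,k}\lambda_n\lambda_ke^{-\gamma|u_n-u_k|}.$$

Moreover, $F(u)=\int_0^u\varphi+\varphi(u)/\gamma$, and $\varphi$ vanishes on $(0,U)$. Thus (11) yields $\|F/u\|_2\le(2+1/(\gamma U))\|\varphi\|_2$, which is the first assertion. The second quadratic form equals $\int_0^{u_0}F^2u^{-2}\,du$. □

## 3 An upper bound for the last iterate

In this section, we compare $z_n$ with a weighted average built from earlier iterates, as in [16]. Before averaging, we move each iterate towards $\Omega$. Optimizing the size of this move produces the two cases of (7).

**Theorem 3.1** *Let $0<\theta\le1$, $L>0$ and $0<\beta<\alpha(\theta,L)$. Assume that $\|G\|^2\le L$ and $\operatorname{dist}(z_0,S)\le D$. If a generalized run is $\theta$-focusing up to $N\ge1$, then*

$$\|Ax_N-By_N\|+\operatorname{dist}(z_N,\Omega)\le K\sigma_N^{-\beta},$$

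*where $K$ depends only on $\beta,\theta,L,D,\delta$ and $\{\rho_n\}$.*

*Proof* Write $\alpha=\alpha(\theta,L)$, $\eta=1-\beta/\alpha$ and

$$\lambda=\max\Big\{0,\frac{L+2\theta-1}{1+L}\Big\}\in[0,1].$$

We claim that

$$\frac\lambda\theta X^2+\frac{(1-\lambda)\sqrt L}\theta XY+Y^2\le\frac{X^2+Y^2}{2\alpha},\qquad X,Y\ge0. \tag{12}$$

If $L\le1-2\theta$, then $\lambda=0$, and the largest eigenvalue of the form on the left is $\frac12(1+\sqrt{1+L/\theta^2})=1/(2\alpha)$. Otherwise, use $\sqrt L\,XY\le(X^2+LY^2)/2$ and

$$\frac{1+\lambda}{2\theta}=1+\frac{(1-\lambda)L}{2\theta}=\frac{\theta+L}{\theta(1+L)}=\frac1{2\alpha}.$$

Let $U\ge1$, and let $n_0$ be so large that $\rho_n\le\delta$ for $n\ge n_0$. Both numbers will be fixed below, independently of $N$. Until then, $K$ does not depend on them. We may assume that $t_N-t_{n_0}\ge1$, since otherwise $\sigma_N$ is bounded and (10) suffices.

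Let $z^*=P_Sz_0$. For $n_0\le n\le N$, define

$$u_n=U+t_N-t_n,\qquad m_n=\prod_{k=n_0}^{n-1}\Big(1+\frac{\beta\tau_k}{u_k}\Big),$$

$$w_n=z_n-z^*+\sum_{k=n_0}^{n-1}(m_{k+1}-m_k)\big(z_n-z_k+(1-\lambda)f_k\big).$$

Then

$$w_{n+1}-w_n=m_{n+1}(z_{n+1}-z_n)+(1-\lambda)(m_{n+1}-m_n)f_n.$$

By (9) and $\|f_n\|\le R_n/\theta$, it follows that

$$w_{n+1}-w_n=-\tau_nm_ng_n+E_n,\qquad\|E_n\|\le K\tau_nm_nR_n\Big(\tau_n+\frac1{u_n}\Big). \tag{13}$$

Since $z_k-(1-\lambda)f_k=P_\Omega z_k+\lambda f_k$, inequality (8) and the focusing assumption give

$$\langle d_n,z_n-z_k+(1-\lambda)f_k\rangle\ge\|d_n\|^2-\frac\lambda\theta\|d_n\|\|d_k\|.$$

We also have

$$\langle G^*r_n,z_n-z_k+(1-\lambda)f_k\rangle\ge\|r_n\|^2-\|r_n\|\|r_k\|-\frac{(1-\lambda)\sqrt L}\theta\|r_n\|\|d_k\|.$$

Together with $\langle g_n,z_n-z^*\rangle\ge R_n^2$, these inequalities imply

$$\langle g_n,w_n\rangle\ge m_nR_n^2-\beta\sum_{k=n_0}^{n-1}\frac{\tau_km_k}{u_k}\Big(\frac\lambda\theta\|d_n\|\|d_k\|+\frac{(1-\lambda)\sqrt L}\theta\|r_n\|\|d_k\|+\|r_n\|\|r_k\|\Big).$$

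Fix $J$ with $n_0\le J\le N$. With sums over $n_0\le n<J$, put

$$X^2=\sum\tau_nm_n^2\|d_n\|^2,\qquad Y^2=\sum\tau_nm_n^2\|r_n\|^2,\qquad\Sigma_J=X^2+Y^2.$$

Multiply the preceding inequality by $\tau_nm_n$ and sum. Lemma 2.3, applied to each of the three double sums, and (12) give

$$\sum\tau_nm_n\langle g_n,w_n\rangle\ge\Sigma_J-\frac{2\beta}{2\alpha}\Sigma_J=\eta\Sigma_J. \tag{14}$$

Let $V=\max_{n_0\le n\le N}\|w_n\|$. Expand $\|w_{n+1}\|^2$ and sum over $n$. By (13), (14) and Young's inequality,

$$\|w_J\|^2\le\|w_{n_0}\|^2-2\eta\Sigma_J+\Big(\frac\eta2+K\sup_{n\ge n_0}\rho_n\Big)\Sigma_J+KV^2\sum\tau_n\big(\tau_n^2+u_n^{-2}\big).$$

The last sum is at most $\delta^{-3}\sum_{n\ge n_0}\rho_n^3+1/U$. We can therefore fix $n_0$ and $U$ so that

$$\|w_J\|^2+\eta\Sigma_J\le\|z_{n_0}-z^*\|^2+\tfrac12V^2,\qquad n_0\le J\le N.$$

Maximizing over $J$ gives $V\le K$, and hence $\Sigma_N\le K$.

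It remains to pass to the last iterate. Let $j$ be the largest index with $t_N-t_j\ge1$. Then $j\ge n_0$ and $t_N-t_j\le2$. Since $\beta<1/2$, we have

$$\log(1+\beta s)+\beta\log(1-s)\ge-s^2,\qquad0\le s\le\tfrac12.$$

Take $s=\tau_k/u_k$, so that $1-s=u_{k+1}/u_k$, and use (5). This gives $m_n\ge K^{-1}(u_{n_0}/u_n)^\beta$. By (10), we get $m_n\ge\sigma_N^\beta/K$ for $j\le n<N$. The bound on $\Sigma_N$ and the Cauchy–Schwarz inequality now yield

$$\sum_{n=j}^{N-1}\tau_nR_n\le K\sigma_N^{-\beta}.$$

So some $n\in[j,N)$ satisfies $R_n\le K\sigma_N^{-\beta}$, and (9) gives $\|z_N-z_n\|\le K\sigma_N^{-\beta}$. Finally,

$$\|r_N\|+\|f_N\|\le(1+1/\theta)R_n+(1+\sqrt L)\|z_N-z_n\|\le K\sigma_N^{-\beta}.\qquad\square$$

We say that *Slater's condition* holds if $c(\hat x)<0$ and $q(\hat y)<0$ for some $\hat x$ and $\hat y$. We do not require $A\hat x=B\hat y$. It is known that this condition implies linear focusing [1, 5], and we include the short argument.

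**Corollary 3.2** *Under Slater's condition, every run satisfies $\|Ax_n-By_n\|=O(\sigma_n^{-\beta})$ for some $\beta>0$. If, in addition, $c$ and $q$ have gradients that are uniformly continuous on bounded sets, this holds for every $\beta<1/2$.*

*Proof* If $x_n\notin C$, convexity on the segment $[x_n,\hat x]$ gives

$$\operatorname{dist}(x_n,C)\le\frac{\|x_n-\hat x\|}{|c(\hat x)|}\,c(x_n)=\frac{\|x_n-\hat x\|\,\|\xi_n\|}{|c(\hat x)|}\operatorname{dist}(x_n,C_n).$$

The last factor in front of the distance is bounded by (10). The same argument applies to $Q$. So Theorem 3.1 applies with some $\theta>0$, and in particular $f_n\to0$.

In the smooth case, let $x_n\notin C$ and $p_n=P_Cx_n$. Then $x_n-p_n$ is a positive multiple of $\nabla c(p_n)$, and $\|\nabla c(p_n)\|\ge|c(\hat x)|/\|p_n-\hat x\|$. By convexity,

$$\operatorname{dist}(x_n,C_n)\ge\frac{\|\nabla c(p_n)\|}{\|\nabla c(x_n)\|}\operatorname{dist}(x_n,C).$$

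The ratio tends to $1$, and the same holds for $Q$. Hence, for every $\theta<1$, a tail of the run is $\theta$-focusing. Apply Theorem 3.1 to this tail, and note that $\alpha(\theta,L)\to1/2$ as $\theta\to1$. □

## 4 Lower bound I: the exact exponent

In this section, we construct runs whose residual starts at order $\sigma_N^{-1/2}$ and grows until step $N$.

**Theorem 4.1** *Let $0<\theta<1$, $L>0$ and $\beta>\alpha(\theta,L)$. There is $k_0>0$ such that the following statements hold for every $N\ge1$.*

(i) *There are a problem (1) with $H_1=\mathbb R^{2N+4}$, $H_2=H_3=\mathbb R$ and $\|G\|^2=L$, and a generalized run that is $\theta$-focusing up to $N$, such that*

$$\operatorname{dist}(z_0,S)\le1,\qquad\|Ax_N-By_N\|\ge k_0\,\sigma_N^{-\beta}.$$

(ii) *If $\theta(2+L)\le1$, the same is true for a run of (2)–(4). Here $q$ is constant, and $c$ is a maximum of finitely many affine functions that is differentiable at $x_0,\dots,x_N$.*

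*Proof* **Step 1. Parameters.** We choose $\kappa\in(0,1)$, $\Lambda>0$, $\Phi>0$ and $a\in(0,1/2)$ such that, with $\omega=\kappa^2/L$,

$$1+\Lambda+\omega<\Phi<\omega+\frac\kappa\theta,\qquad2a\Phi<\Lambda,\qquad\frac12-a<\beta. \tag{15}$$

For part (ii), we also require

$$\Lambda>1,\qquad\Psi:=1+\omega-\Lambda+\frac{a\Phi-\Phi^a\omega^{1-a}}{1-a}<0. \tag{16}$$

To see that this is possible, first consider the limiting values

$$\kappa=\min\{1,\theta+\sqrt{\theta^2+L}\},\qquad\Lambda=\frac\kappa\theta-1,\qquad\Phi=1+\Lambda+\omega,\qquad a=\frac\Lambda{2\Phi}.$$

They satisfy

$$\frac12-a=\frac{1+\omega}{2\Phi}=\frac{L+\kappa^2}{2(\kappa^2+L\kappa/\theta)}=\alpha(\theta,L).$$

The last equality is immediate if $\kappa=1$. Otherwise it follows from $L=\kappa^2-2\kappa\theta$.

If $\theta(2+L)\le1$, these values also satisfy $\Lambda\ge1+1/\omega$. For $\kappa=1$ this is exactly the hypothesis. For $\kappa<1$ we have $\Lambda>1$ and $1/\omega=(\Lambda-1)/(\Lambda+1)\le\Lambda-1$. It follows that

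$$(1-2a)^2=\frac{(1+\omega)^2}{\Phi^2}\le\frac\omega\Phi<1,\qquad\text{so}\qquad\Psi=\frac\Phi{1-a}\Big[(1-2a)^2-\Big(\frac\omega\Phi\Big)^{1-a}\Big]<0.$$

Now decrease $\kappa$ slightly. Take $\Lambda$ slightly below $\kappa/\theta-1$, take $\Phi$ in the interval in (15), and take $a$ slightly below $\Lambda/(2\Phi)$. Then (15) holds, and in case (ii) the inequalities (16) persist by continuity.

Fix $\gamma,\varepsilon>0$ with

$$\gamma\Lambda\le1-\kappa^2,\qquad2(a\Phi+\varepsilon)<\Lambda.$$

The last parameter $U\ge1$ will be large but independent of $N$. Below, the constants in $O(\cdot)$ do not depend on $U$, $N$ or any index.

**Step 2. The problem and the trajectory.** Put $\tau_n=\rho_n/\delta$. Step 3 shows that this agrees with (4). For $0\le n,k\le N$, define

$$u_n=U+t_N-t_n,\qquad\mu_n=\frac1{2\Phi}\sqrt{\frac\varepsilon{u_0}}\Big(\frac{u_0}{u_n}\Big)^a,\qquad b_n=\frac{a\Phi}{u_n},$$

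$$\Gamma_{nk}=\gamma\Lambda e^{-\gamma|t_n-t_k|}-b_{\min(n,k)}.$$

Both $\mu_n$ and $b_n$ increase with $n$. We can write

$$\Gamma_{nk}-\frac\varepsilon{u_0}=\Big[\gamma\Lambda e^{-\gamma|u_n-u_k|}-\frac{a\Phi+\varepsilon}{\max(u_n,u_k)}\Big]+\varepsilon\Big[\frac1{\max(u_n,u_k)}-\frac1{u_0}\Big].$$

For large $U$, this matrix is positive semidefinite by Lemma 2.4. So it is the Gram matrix of vectors $\zeta_0,\dots,\zeta_N\in\mathbb R^{N+1}$. Form $H_1$ by adjoining orthonormal vectors $\mathbf p,\mathbf e,\mathbf e_0,\dots,\mathbf e_N$ orthogonal to $\mathbb R^{N+1}$. Define the unit vectors

$$\nu_n=\zeta_n+\sqrt{\varepsilon/u_0}\,\mathbf p-\kappa\mathbf e+\chi_n\mathbf e_n,\qquad\chi_n=(1-\kappa^2-\Gamma_{nn})^{1/2}.$$

Let $Ax=\sqrt L\,\langle x,\mathbf e\rangle$, $B=0$, $q\equiv-1$ and $y_n=0$. Define

$$x_0=\tfrac12\mathbf p+\frac{\omega\mu_0}\kappa\mathbf e,\qquad x_{n+1}=x_n-\tau_n(\mu_n\nu_n+A^*Ax_n), \tag{17}$$

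$$\ell_n(x)=\mu_n+\langle\nu_n,x-x_n\rangle,\qquad C_n=\{x\mid\ell_n(x)\le0\},\qquad C=\bigcap_{n=0}^NC_n.$$

Since $(I-P_{C_n})x_n=\mu_n\nu_n$, recursion (17) is (3).

**Step 3. Proof of (i).** The mean value theorem gives

$$\mu_{k+1}-\mu_k=\frac{a\tau_k\mu_k}{u_k}\big(1+O(1/U)\big).$$

Therefore

$$\phi_m:=\Phi\mu_0+\sum_{k<m}\tau_k\mu_kb_k=\big(\Phi+O(1/U)\big)\mu_m. \tag{18}$$

Put $s_n=\kappa\langle x_n,\mathbf e\rangle$. Then $s_0=\omega\mu_0$ and $s_{n+1}=s_n+L\tau_n(\omega\mu_n-s_n)$. Hence

$$|\omega\mu_n-s_n|\le O(\mu_n/U)\,Z_n,\qquad Z_n=\sum_{k<n}\tau_k\prod_{k<j<n}|1-L\tau_j|.$$

Once $L\tau_n\le1$, the number $Z_{n+1}$ is a convex combination of $Z_n$ and $1/L$. So $\{Z_n\}$ is bounded, and

$$s_n=\big(\omega+O(1/U)\big)\mu_n,\qquad s_{n+1}-s_n=O(\tau_n\mu_n/U). \tag{19}$$

We have $\mu_n\le\mu_N=O(U^{-1/2})$. For large $U$, it follows that $\|x_0\|\le1$ and $\|\mu_n\nu_n+A^*Ax_n\|\le\delta$. Thus (4) does give $\tau_n=\rho_n/\delta$.

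From (17), $\langle\nu_n,x_0\rangle=\Phi\mu_0-s_0$ and

$$\langle\nu_n,x_k-x_{k+1}\rangle=\tau_k\mu_k\big(\Gamma_{nk}+\chi_n^2\mathbf 1_{\{k=n\}}\big)+s_{k+1}-s_k. \tag{20}$$

Summing over $k<n$ gives

$$\langle\nu_n,x_n\rangle=\phi_n-s_n-\Lambda\sum_{k<n}\gamma\tau_k\mu_ke^{-\gamma(t_n-t_k)}\ge\phi_n-s_n-\Lambda\mu_n\ge\mu_n.$$

The first inequality uses $\mu_k\le\mu_n$ and compares a left Riemann sum with its integral. The second holds for large $U$ by (15), (18) and (19). Thus $\ell_n(0)\le0$ for every $n$. So $(0,0)\in S$ and $\operatorname{dist}(z_0,S)\le1$.

Next, $\Gamma_{nk}\ge-b_k$. For large $U$ and all $n,m\le N$, equation (20) therefore gives

$$\ell_n(x_m)\le\langle\nu_n,x_m\rangle\le\phi_m-s_m\le\kappa\mu_m/\theta.$$

Hence $x_m+(\mu_m/\theta)\mathbf e\in C$. Since $\|d_m\|=\mu_m$, the trajectory is $\theta$-focusing up to $N$.

Finally, $\|r_N\|=\sqrt L\,s_N/\kappa$. Once $U$ is fixed and large, (19) bounds this below by a positive constant times $(U+\sigma_N/\delta)^{a-1/2}$. Since $1/2-a<\beta$ and $\sigma_N\ge\rho_0$, part (i) follows.

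**Step 4. Proof of (ii).** It suffices to find positive numbers $\pi_0,\dots,\pi_N$ such that

$$\frac{\ell_n(x_m)}{\mu_n}<\frac{\pi_m}{\pi_n}\qquad\text{whenever }m\ne n. \tag{21}$$

Indeed, the function $c=\max_n(\pi_n/\mu_n)\ell_n$ then has level set $C$, and only its $m$th piece is active at $x_m$. So (2) produces exactly the half-spaces $C_m$ of Step 2.

For $k<N$, put

$$\psi_{nk}=\frac1{\mu_n}\Big(\mu_k\Gamma_{nk}+\frac{s_{k+1}-s_k}{\tau_k}\Big),\qquad\psi_k=\psi_{kk},\qquad\pi_n=\exp\Big(-\sum_{k<n}\tau_k\psi_k\Big).$$

By (20),

$$\frac{\ell_n(x_k)-\ell_n(x_{k+1})}{\mu_n}\ge\tau_k\psi_{nk},\qquad\text{with equality if }k\ne n. \tag{22}$$

By the definition of $\Gamma$,

$$\psi_{nk}=\frac{\mu_k}{\mu_n}\Big[\psi_k-\gamma\Lambda\big(1-e^{-\gamma|t_n-t_k|}\big)+b_k-b_{\min(n,k)}\Big]. \tag{23}$$

Using (16), fix $\gamma'\in(\gamma,\gamma\Lambda)$ and $T>0$ with $\Psi+\Lambda e^{-\gamma T}<0$. On $(0,T]$, the ratio $(1-e^{-\gamma't})/(1-e^{-\gamma t})$ has infimum greater than $1$. Also $\psi_k=\gamma\Lambda+O(1/U)$ by (19). For large $U$, we therefore have

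$$\psi_k\ge\gamma',\qquad\psi_k-\gamma\Lambda(1-e^{-\gamma t})\ge\psi_ke^{-\gamma't}\quad(0\le t\le T). \tag{24}$$

We check (21) in three cases.

*Case 1: $m<n$.* For $k<n$, equation (23) gives $\psi_{nk}\le\psi_k$. By the equality in (22),

$$\frac{\ell_n(x_m)}{\mu_n}\le1+\sum_{k=m}^{n-1}\tau_k\psi_k<\exp\Big(\sum_{k=m}^{n-1}\tau_k\psi_k\Big)=\frac{\pi_m}{\pi_n}.$$

*Case 2: $m>n$ and $t_m-t_n\le T$.* For $n\le k<m$, equations (23) and (24) give

$$\tau_k\psi_{nk}\ge\tau_k\psi_ke^{-\gamma'(t_k-t_n)}\ge\tau_k\psi_k\frac{\pi_k}{\pi_n}>\frac{\pi_k-\pi_{k+1}}{\pi_n}.$$

Summing (22) over these $k$ proves (21).

*Case 3: $t_m-t_n>T$.* Put $v=u_m/u_n$. Comparison with integrals gives

$$\sum_{k=n}^{m-1}\gamma\tau_k\mu_ke^{-\gamma(t_k-t_n)}\ge\mu_n(1-e^{-\gamma T}),\qquad b_n\sum_{k=n}^{m-1}\tau_k\mu_k\le\mu_n\frac{a\Phi}{1-a}(1-v^{1-a}).$$

By (19), there are positive numbers $\omega_\pm=\omega+O(1/U)$ with $s_n\le\omega_+\mu_n$ and $s_m\ge\omega_-\mu_nv^{-a}$. Summing (20) over $n\le k<m$, we obtain

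$$\frac{\ell_n(x_m)}{\mu_n}\le1+\omega_+-\Lambda+\Lambda e^{-\gamma T}+\frac{a\Phi-\big[a\Phi v^{1-a}+(1-a)\omega_-v^{-a}\big]}{1-a}.$$

By the weighted arithmetic–geometric mean inequality, the expression in square brackets is at least $\Phi^a\omega_-^{1-a}$. The right side is thus at most $\Psi+\Lambda e^{-\gamma T}+O(1/U)$, which is negative for large $U$. This proves (21).

All requirements on $U$ were independent of $N$, so the proof is complete. □

Let $W_N(\theta,L)$ be the supremum of $\|Ax_N-By_N\|$ over all problems with $\|G\|^2\le L$ and all runs that satisfy $\operatorname{dist}(z_0,S)\le1$ and are $\theta$-focusing up to $N$. Theorems 3.1 and 4.1 give the following result.

**Corollary 4.2** *Let $L>0$ and $0<\theta\le1/(2+L)$. For all parameters satisfying (5),*

$$\lim_{N\to\infty}\frac{\log W_N(\theta,L)}{\log\sigma_N}=-\alpha(\theta,L).$$

*If the supremum is taken over generalized runs, this holds for all $0<\theta<1$ and $L>0$.*

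**Remark 4.3** For runs of (2)–(4) with $\theta(2+L)>1$, we do not determine the exact exponent. If in addition $\theta<1/2$, Theorem 4.1 applies with $1/\theta-2$ in place of $L$. All limit points of $-\log W_N/\log\sigma_N$ then lie between $\alpha(\theta,L)>\theta/2$ and $\theta/(2-2\theta)$.

**Remark 4.4** The examples have $B=0$, and the proof of Theorem 3.1 allows $h_n=0$. So Corollary 4.2 also holds for the simultaneous version of (3), which uses $Ax_n$ in both lines.

## 5 Lower bound II: fixed problems

In this section, we test the two assertions of Corollary 3.2 on problems that do not depend on the number of steps. Without smoothness, no positive exponent works for all problems satisfying Slater's condition.

**Theorem 5.1** *For every $\beta>0$, there are a problem (1) in separable Hilbert spaces, with Lipschitz functions $c$ and $q$ satisfying Slater's condition, and a run, with a suitable choice of subgradients, such that*

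$$\limsup_{n\to\infty}\sigma_n^\beta\|Ax_n-By_n\|=\infty.$$

*Proof* We make the algorithm perform a diffusion on a union of paths, with edge weights controlled by the choice of subgradients. Put $\tau_n=\rho_n/\delta$. Choose $h\in(0,1]$ with $h\tau_n\le1$ for all $n$, and $M\ge2$ with $M^\beta>e^9$. Let $w_+=h/4$ and $w_-=w_+/M^4$.

For each odd $J\ge1$, take a path with vertices $(J,0),\dots,(J,J+1)$. Let $\mathcal H$ be the space of square-summable functions $p$ on all these vertices with $p(J,J+1)=0$ for every $J$. For $1\le j\le J+1$, edge $(J,j)$ joins $(J,j-1)$ to $(J,j)$. Put

$$\nabla p(J,j)=p(J,j)-p(J,j-1),\qquad\lambda_{J,j}=\lambda M^{j-J},$$

where $\lambda>0$. Define operators $D_0$ and $D_1$ from $\mathcal H$ into the square-summable functions on edges by

$$D_0p=D_1p=\sqrt{\lambda_{J,j}}\,\nabla p\quad(j\text{ even}),\qquad D_0p=0,\quad D_1p=M\sqrt{\lambda_{J,j}/w_+}\,\nabla p\quad(j\text{ odd}).$$

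For $w=w_\pm$, the operator $\mathcal L_w=D_0^*D_0+wD_1^*D_1$ is a graph Laplacian. Its weights are $(1+w)\lambda_{J,j}$ on even edges and $M^{\pm2}\lambda_{J,j}$ on odd edges. Take $\lambda$ so small that $\|D_1\|^2\le h/4$ and all weights are at most $h/4$. Then $I-\tau_n\mathcal L_w$ has nonnegative entries and norm at most $1$.

Let $H_1=\mathcal H\times\mathbb R\times\ell^2$, $H_2=\mathbb R$, $B=0$, $q\equiv-1$ and

$$A(p,s,v)=(D_0p,\sqrt h\,s),\qquad c(p,s,v)=\|D_1p\|-s+w_-^{-1/2}\|v^+\|,$$

where $v^+$ is the positive part of $v$. The origin is a solution, and $c(0,1,0)<0$. Start from $s_0=0$, $v_0=0$ and $p_0(J,0)=\varepsilon e^{-J}$, with $p_0=0$ at all other vertices.

We claim that, for small $\varepsilon>0$ and any sequence $w_n\in\{w_-,w_+\}$, some run satisfies

$$p_{n+1}=(I-\tau_n\mathcal L_{w_n})p_n. \tag{25}$$

Assume inductively that $D_1p_n\ne0$, $0\le s_n\le\|D_1p_n\|/2$, and $v_n\le0$ is supported on coordinates below $n$. Let $\mathbf e_n$ be the $n$th unit vector of $\ell^2$. Then

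$$\xi=\Big(\frac{D_1^*D_1p_n}{\|D_1p_n\|},\,-1,\,\chi\mathbf e_n\Big)\in\partial c(x_n)\qquad\text{for }0\le\chi\le w_-^{-1/2}.$$

As $\chi$ varies, $\|\xi\|^2$ takes every value in $[2,1/w_-]$. The number $c(x_n)/(w_n\|D_1p_n\|)$ lies in this interval, so we may choose $\|\xi\|^2$ equal to it. Then

$$(I-P_{C_n})x_n=w_n\|D_1p_n\|\,\xi.$$

Moreover, $\|g_n\|\le K\|p_n\|\le K\|p_0\|\le\delta$ for small $\varepsilon$, so (4) gives $\tau_n=\rho_n/\delta$. This proves (25), and $v_{n+1}$ has the required form. Since $\|D_0p\|\le\|D_1p\|$, we have $\|D_1\mathcal L_wp\|\le(h/2)\|D_1p\|$. Hence

$$\|D_1p_{n+1}\|\ge(1-h\tau_n/2)\|D_1p_n\|>0,$$

$$0\le s_{n+1}=(1-h\tau_n)s_n+\tau_nw_n\|D_1p_n\|\le\tfrac12(1-h\tau_n/2)\|D_1p_n\|.$$

This completes the induction.

Now divide the iterations into stages $(J,j)$, with $J$ odd and $1\le j\le J$, in lexicographic order. In stage $(J,j)$, use $w_+$ if $j$ is odd and $w_-$ if $j$ is even. Edge $(J,j)$ then has a weight $k\ge\lambda_{J,j}$, and the adjacent edges have weights at most $k$. End the stage when its duration $\sum\tau_n$ first reaches $1/k$. The duration is then at most $2/k$.

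At both ends of this edge, the diagonal entries of $I-\tau_n\mathcal L_{w_n}$ are at least $1-2k\tau_n\ge e^{-4k\tau_n}$. In the product of these nonnegative matrices over the stage, keep only the terms that cross this edge once and otherwise stay in place. This gives

$$p_{\rm end}(J,j)\ge e^{-8}\Big(\sum k\tau_n\Big)p_{\rm start}(J,j-1)\ge e^{-8}p_{\rm start}(J,j-1).$$

The stages before $(J,1)$ have total duration at most $8M^{J-3}/\lambda$. Edge $(J,1)$ always has weight at most $\lambda M^{3-J}$. So $p(J,0)\ge\varepsilon e^{-J-16}$ when stage $(J,1)$ begins.

Let $n_J$ be the index at which stage $(J,J)$ ends. Edge $(J,J+1)$ is even, and stage $(J,1)$ has duration at least $M^{J-3}/\lambda$. Therefore

$$\|r_{n_J}\|\ge\sqrt{\lambda M}\,p_{n_J}(J,J)\ge\sqrt{\lambda M}\,\varepsilon e^{-9J-16},\qquad\sigma_{n_J}\ge\delta M^{J-3}/\lambda.$$

Since $M^\beta>e^9$, the conclusion follows. □

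Our last example drops Slater's condition. Arbitrarily slow convergence of the *iterates* is classical for alternating projections in infinite dimensions [2]. Here it occurs for the *residual*, in dimension one.

**Theorem 5.2** *Let $\epsilon_n>0$ and $\epsilon_n\to0$. Take $H_1=H_2=H_3=\mathbb R$, $A=B=I$ and $q\equiv-1$. There are a Lipschitz convex function $c$ with $C=(-\infty,0]$ and a run such that $|x_n-y_n|>\epsilon_n$ for infinitely many $n$.*

*Proof* We always take the right derivative as the subgradient. Choose $n_0$ with $\rho_n\le\delta/4$ for $n\ge n_0$. Whatever $c$ is, (3) and (4) give

$$|x_{n+1}-x_n|\le\rho_n,\qquad|y_{n+1}-y_n|\le\rho_n+\rho_n^2/\delta.$$

So we can fix $x_0=y_0$, independently of $c$, such that $x_n,y_n>1$ for $n\le n_0$. For $n\ge n_0$, the updates

$$x_{n+1}=(1-2\tau_n)x_n+\tau_nP_{C_n}x_n+\tau_ny_n,\qquad y_{n+1}=(1-\tau_n)y_n+\tau_nx_{n+1}$$

are convex combinations with positive weights. Consequently, if $C=(-\infty,a]$ with $a\le1$, then $x_n,y_n>a$ for all $n$.

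Put $a_k=2^{-k}$. Choose strictly increasing integers $N_k\ge n_0$ such that $\rho_n\le a_k/8$ and $\epsilon_n\le a_k/40$ for $n\ge N_k$. Starting from $M_0=1$, we define

$$c^{(k)}(x)=\max\Big\{0,\ \max_{0\le j\le k}M_j(x-a_j)\Big\}$$

inductively. The run for $c^{(k)}$ satisfies $c^{(k)}(x_n)>0$ for all $n$. So we can choose $M_{k+1}\in(0,M_k/2]$ such that $M_{k+1}x_n<c^{(k)}(x_n)$ for $n\le N_k$ along this run.

Let $c=\sup_kc^{(k)}$. This function is convex and $1$-Lipschitz, and its level set is $(-\infty,0]$. It agrees with $c^{(k)}$ near the first $N_k+1$ iterates of the run for $c^{(k)}$. Hence the run for $c$ satisfies $x_n>a_k$ for $n\le N_k$. On the other hand, $c(x_n)\le R_n$, and $\liminf R_n=0$ by (10). So $\liminf x_n=0$.

Suppose that $|r_n|\le a_k/40$ for all $n\ge N_k$. Let $I_k=[\frac34a_k,a_k]$. If $n\ge N_k$ and $x_n\in I_k$, only pieces with $j>k$ are active, so $P_{C_n}x_n\le a_k/2$. It follows that

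$$x_n-x_{n+1}\ge\frac{\tau_na_k}5,\qquad|y_{n+1}-y_n|=\frac{\tau_n|r_{n+1}|}{1-\tau_n}\le\frac{\tau_na_k}{20}.$$

Thus $r_n-r_{n+1}\ge\frac34(x_n-x_{n+1})$.

The first iterate with $x_n\le a_k$ has $n>N_k$ and $x_n\ge\frac78a_k$. From there, the iterates decrease until they leave $I_k$. During this passage, $r_n$ drops by at least $3a_k/32>a_k/20$, which is a contradiction. So for every $k$, some $n\ge N_k$ satisfies $|r_n|>a_k/40\ge\epsilon_n$. □
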